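\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\gst}{\gamma^{\mathrm{st}}}
\newcommand{\gmt}{\gamma^{\mathrm{mt}}}
\newcommand{\Rmt}{R^{\mathrm{mt}}}
\newcommand{\Rst}{R^{\mathrm{st}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\title{Multitask Learning from One Identity:\\ Short Proofs of Confidence and Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multitask kernel regression lets related tasks share their observations, and sequential learners built on it need confidence intervals.
Sessa, Laforgue, Cesa-Bianchi, and Krause (2023) obtained such intervals by inverting a block covariance matrix, and deduced three regret bounds for the algorithm \texttt{MT-UCB}.
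We give a short proof that avoids this inversion.
It substitutes a few test functions into the reproducing identity of the posterior covariance, and recovers all three confidence widths with their exact constants.
The three regret bounds follow, and so does their minimum when the kernel parameter is chosen by comparing them.
This choice is a necessary correction: we show that the threshold rule printed in the original theorem can miss the minimum by a power of the number of tasks.
The same proof also yields sharper widths and a better regret bound.
\end{abstract}

\section{Introduction}

A learner facing $N$ related tasks can treat them separately, pool all their data, or do something in between.
The multitask (MT) kernel of \cite{evgeniou2005} covers this range with one parameter $b\ge0$.
To use the resulting estimates for sequential decisions, one needs error bars that remain valid when the data are collected adaptively.

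Single-task theory applied to the MT kernel gives such error bars \cite{gang}, but they can be too wide by a factor $\sqrt N$.
Sessa et al.~\cite{sessa} removed this loss with two further widths, designed for small and for large $b$.
Their main result bounds the regret of the optimistic algorithm that uses the least of the three widths.
Its difficult part is the validity of the intervals.
For this, they pass to an $Nd$-dimensional feature space, invert the regularized covariance by a Kronecker version of the Sherman--Morrison formula, and expand the predictive variance, the bias, and the noise term in the blocks of the inverse.

In this work, we show that \emph{the inverse never has to be computed}.
The posterior covariance with the query point satisfies a linear identity, and \emph{restricting its test functions to subsets of the tasks} gives all the required estimates.
This proves the confidence theorem of \cite{sessa} exactly as stated (Theorem~\ref{thm:conf}), directly in infinite dimension.
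We then derive their main regret theorem (Theorem~\ref{thm:regret}), with the same algorithm, the same three values of $b$, and the same bounds.
The only change is the rule that selects among the three values, because the printed rule does not always attain the claimed minimum.
Proposition~\ref{prop:rule} proves or refutes each inequality claimed for that rule.
Our only external ingredient is the single-task self-normalized inequality, on which the original proof also rests.

\textbf{Related work.}
We know of no proof of the small-$b$ and large-$b$ widths other than that of \cite{sessa}, whose arXiv version is the one we refer to throughout.
The recent analysis of graph kernels in \cite{wu} uses a width based on the global RKHS norm, which for our kernel is the naive one.
Several of our tools are known.
The reproducing property of the posterior covariance is used in \cite{srinivas}, and the resulting decomposition of the variance appears in \cite[Proposition~1]{vakili}, see also \cite{kanagawa}.
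Writing each task as a shrunken average plus an individual part goes back to \cite{evgeniou2004}.
From \cite{sessa} we keep the union bound over tasks and the route from intervals to regret: Lemma~\ref{lem:ucb} is theirs, and Proposition~\ref{prop:gain} is a shortened form of their information gain estimate.
Both are reproved below.
The new part is the task-by-task argument of Appendix~\ref{app:conf}.

\textbf{Notation.}
Let $[N]=\{1,\dots,N\}$.
A tuple of functions $u=(u_1,\dots,u_N)$ is identified with the function $(j,x)\mapsto u_j(x)$, and $\bar u=\frac1N\sum_ju_j$.
We write $|M|$ for the determinant of a matrix $M$, and $\lesssim$ for inequality up to a universal constant.

\section{Confidence Intervals for Multitask Kernel Regression}

This section describes the model and states the confidence theorem.
The proofs are collected in the Appendix.

\subsection{The Regression Model}\label{sec:model}

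Let $k_\X$ be a kernel on $\X$ with separable RKHS $(\HH,\|\cdot\|)$.
We assume $\kappa:=\sup_xk_\X(x,x)\le1$, a normalization that is implicit in \cite{sessa}.
The unknown tasks $f=(f_1,\dots,f_N)\in\HH^N$ satisfy
\[
\|f_j\|\le B\qquad\text{and}\qquad\|f_j-\bar f\|\le\epsilon B\qquad\text{for all }j\in[N],
\]
where $\epsilon\in[0,2]$.
At time $s$, the learner sees $z_s=(i_s,x_s)\in[N]\times\X$ and $y_s=f(z_s)+\xi_s$.
The point $z_s$ may depend on the past.
Given the past and $z_s$, the noise $\xi_s$ is centered and $1$-sub-Gaussian.
For $b\ge0$, the MT kernel is
\[
k\big((i,x),(j,x')\big)=\Big((1-\theta)\ind{i=j}+\frac\theta N\Big)k_\X(x,x'),\qquad\theta=\frac b{1+b}.
\]
Let $K_t=[k(z_s,z_{s'})]_{s,s'\le t}$ and $\bm k_t(z)=[k(z_s,z)]_{s\le t}$.
Ridge regression with parameter $\lambda>0$ gives
\[
\mu_t(z)=\bm k_t(z)^\top(K_t+\lambda I)^{-1}\bm y_{1:t},\qquad
\sigma_t^2(z)=k(z,z)-\bm k_t(z)^\top(K_t+\lambda I)^{-1}\bm k_t(z).
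\]

\paragraph{Information gain.}
The multitask and single-task information gains are
\[
\gmt_t=\tfrac12\ln\big|I+\lambda^{-1}K_t\big|,\qquad
\gst_t=\sup_{x_1,\dots,x_t}\tfrac12\ln\big|I+[k_\X(x_s,x_{s'})]_{s,s'\le t}\big|.
\]
One may also define $\gst_t$ with a regularizer $\lambda\le1$, as the proofs of \cite{sessa} do.
This only enlarges it, and our proofs apply to either convention.

\subsection{The Three Confidence Widths}

\begin{thm}[Confidence theorem of \cite{sessa}]\label{thm:conf}
In the setting of Section~\ref{sec:model}, let $b\ge0$, $\lambda\ge1/(1+b)$, and $\delta\in(0,1/2]$. Define
\begin{align*}
\beta_t^{\mathrm{naive}}&=B\sqrt{N(1+b\epsilon^2)}+\lambda^{-1/2}\sqrt{2\big(\gmt_t+\ln(1/\delta)\big)},\\
\beta_t^{\mathrm{small}}&=B(1+b\epsilon)\sqrt{\frac{1+bN}{1+b}}+\lambda^{-1/2}\sqrt{2(1+bN)\big(\gst_t+\ln(N/\delta)\big)},\\
\beta_t^{\mathrm{large}}&=B\sqrt{\frac{(1+b\epsilon)^2}{1+b}+\frac{2bN}{1+b}+\frac{2b(1+b\epsilon)^2t^2}{N\lambda^2(1+b)^3}}+\lambda^{-1/2}\sqrt{2\big(\gmt_t+\ln(1/\delta)\big)},
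\end{align*}
and let $\beta_t^{\mathrm{new}}$ be the least of the three. With probability at least $1-2\delta$,
\[
|f(z)-\mu_t(z)|\le\beta^{\mathrm{new}}_t\,\sigma_t(z)\qquad\text{for all }t\ge0\text{ and }z\in[N]\times\X.
\]
\end{thm}

The proof works with the posterior covariance $g=(g_1,\dots,g_N)$ between the query $z=(i,x)$ and all other points.
Both the error and the variance at $z$ are simple expressions in $g$.
The main observation is that, for $j\ne i$, the component $g_j$ is controlled by the average $\bar g$.
This is why the $N-1$ other tasks contribute little to the error.

\begin{rem}\label{rem:small}
The proof shows that the factor $\sqrt{1+bN}$ in both terms of $\beta_t^{\mathrm{small}}$ can be lowered to $(1+b)\sqrt{N/(N+b)}\le1+b$.
For bounded $b$, the width then grows with $N$ only through $\ln(N/\delta)$.
\end{rem}

\section{Guarantees for Multitask Online Learning}

We now turn to the online problem.
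In round $t$, the environment announces a task $i_t$, and the learner picks $x_t\in\X$ and receives $y_t$.
As usual, all maxima over $\X$ are assumed to be attained.
The regret is
\[
\Rmt(T)=\sum_{t=1}^T\Big(\max_{x\in\X}f(i_t,x)-f(i_t,x_t)\Big).
\]

\subsection{Algorithm and regret bounds}

Given widths $(\beta_t)$, the algorithm \texttt{MT-UCB} of \cite{sessa} plays
\[
x_t\in\arg\max_{x\in\X}\ \mu_{t-1}(i_t,x)+\beta_{t-1}\,\sigma_{t-1}(i_t,x).
\]
From now on we fix, as they do, $\lambda=(N+b)/(N+bN)$.
This value is admissible in Theorem~\ref{thm:conf}.
Two elementary statements connect the intervals to the regret.

\begin{lem}\label{lem:ucb}
If $(\beta_t)$ is nondecreasing and $|f-\mu_t|\le\beta_t\sigma_t$ everywhere for all $t$, then \textnormal{\texttt{MT-UCB}} has regret $\Rmt(T)\le4\beta_T\sqrt{\lambda T\gmt_T}$.
\end{lem}

\begin{prop}\label{prop:gain}
If $b=0$, then $\gmt_T\le N\gst_T$. If $b>0$, then $\gmt_T\le\gst_T+\kappa NT/(2b)$.
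\end{prop}

Let $\Rst_\delta=B\sqrt{T\gst_T}+\sqrt{T\gst_T(\gst_T+\ln(1/\delta))}$ be the single-task regret bound of \cite{chowdhury}.

\begin{thm}[Main theorem of \cite{sessa}, with the selection of $b$ corrected]\label{thm:regret}
Let $B\ge1$, $\epsilon\in(0,2]$, $\delta\in(0,1/2]$, and
\begin{align*}
b_1&=0,&U_1&=\sqrt N\,\Rst_{\delta/N},\\
b_2&=N/\epsilon^2,&U_2&=\Rst_\delta+\epsilon BT^{3/2}\Big(\sqrt{\gst_T+\ln(1/\delta)}+\epsilon\sqrt T\Big),\\
b_3&=1/\epsilon^2,&U_3&=\Rst_\delta+\epsilon BT\sqrt N\Big(\sqrt{\gst_T+\ln(1/\delta)}+\epsilon\sqrt{NT}\Big).
\end{align*}
There is a universal constant $C$ such that, for each $\ell\in\{1,2,3\}$, \textnormal{\texttt{MT-UCB}} with $\beta_t=\beta_t^{\mathrm{new}}$ and $b=b_\ell$ satisfies $\Rmt(T)\le CU_\ell$ with probability at least $1-2\delta$.
In particular, selecting the $\ell$ with the least $U_\ell$ gives
\[
\Rmt(T)\le C\min\{U_1,U_2,U_3\}.
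\]
\end{thm}

The level $\delta/N$ in $U_1$ makes explicit the $\log N$ factor that \cite{sessa} suppresses.
The selection of $\ell$ uses only the horizon and quantities that already enter $\beta_t^{\mathrm{new}}$.
Since $\epsilon$ is an upper bound on the deviation, identical tasks are covered by taking $\epsilon$ arbitrarily small.

\begin{rem}\label{rem:large}
Changing one step of the proof shows that the first term of $\beta_t^{\mathrm{large}}$ may be replaced by
\[
B\sqrt{(1+b)\rho^2+\theta N+\rho^2t/\lambda},\qquad\text{where }\rho=\frac{1+b\epsilon}{1+b}.
\]
With this width and $b=N/\epsilon^2$, the regret is $\lesssim\Rst_\delta+\epsilon BT\big(\sqrt{\gst_T+\ln(1/\delta)}+\epsilon\sqrt T\big)$.
The excess over $\Rst_\delta$ is $\sqrt T$ times smaller than in $U_2$, and at least $\sqrt N$ times smaller than in $U_3$.
\end{rem}

\subsection{Selecting the kernel parameter}

The statement in \cite{sessa} selects $b_2$ if $T\le N$, $b_3$ if $T\ge N$ and $\epsilon\le\epsilon_0:=N^{-1/4}T^{-1/2}$, and $b_1$ otherwise.
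It asserts all three bounds in each case.
The next result, which Theorem~\ref{thm:regret} does not depend on, settles these nine assertions.
We say that $U_\ell$ \emph{holds} if $\Rmt(T)\lesssim U_\ell$ with probability at least $1-2\delta$.
We say that it \emph{fails} if, along a sequence of instances with $N\to\infty$ and $\delta$ fixed, $\Rmt(T)/U_\ell$ surely exceeds a positive power of $N$.

\begin{prop}\label{prop:rule}
Let $b$ be selected by the threshold rule above.
\begin{enumerate}
\item[(i)] If $T\le N$, then $U_1$, $U_2$, and $U_3$ hold.
\item[(ii)] If $T>N$ and $\epsilon\le\epsilon_0$, then $U_1$ and $U_3$ hold, and $U_2$ fails.
\item[(iii)] If $T>N$ and $\epsilon>\epsilon_0$, then $U_1$ holds, and $U_2$ and $U_3$ fail.
\end{enumerate}
\end{prop}

\section{Future Directions}

Sessa et al.\ ask whether their intervals extend from the complete task graph to other graphs.
Our argument needs no closed form for an inverse, so it may be a useful starting point.
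For a general graph Laplacian, the average in \eqref{eq:local} becomes a weighted sum over the neighbors of task $j$.
Turning the resulting $N$ scalar inequalities into sharp widths remains to be done.
We also do not know whether the dependence on $\epsilon$ in Remark~\ref{rem:large} is optimal.

\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}

Appendices~\ref{app:A} and~\ref{app:B} contain the complete proofs of Theorems~\ref{thm:conf} and~\ref{thm:regret}.
Appendix~\ref{app:C} treats the side results.

\section{Multitask Regression and Confidence Intervals}\label{app:A}

\subsection{Two standard tools}

\paragraph{Concentration.}
We use the self-normalized inequality of \cite[Corollary~3.5]{abbasi}, see also \cite[Theorem~1]{whitehouse}.
We write it in dual form, which follows from the usual one by Cauchy--Schwarz.

\begin{fact}\label{fact}
Let $(v_s)$ be a predictable sequence in a separable Hilbert space, and let $(\xi_s)$ be adapted, conditionally centered, and conditionally $1$-sub-Gaussian.
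Let $\nu>0$ and $\Gamma_t=[\langle v_s,v_{s'}\rangle]_{s,s'\le t}$.
With probability at least $1-\delta$, for all $t$ and all vectors $u$,
\[
\Big(\sum_{s\le t}\xi_s\langle u,v_s\rangle\Big)^2\le\Big(\nu\|u\|^2+\sum_{s\le t}\langle u,v_s\rangle^2\Big)\Big(\ln|I+\nu^{-1}\Gamma_t|+2\ln(1/\delta)\Big).
\]
\end{fact}

\paragraph{The multitask norm.}
On $\HH^N$, consider the symmetric bilinear form
\[
\langle u,v\rangle_k=(1+b)\sum_j\langle u_j,\,v_j-\theta\bar v\rangle .
\]
Expanding the squares gives
\begin{equation}\label{eq:norm}
\|u\|_k^2=\sum_j\|u_j\|^2+b\sum_j\|u_j-\bar u\|^2=(1+b)\sum_j\|u_j-\theta\bar u\|^2+\theta N\|\bar u\|^2 .
\end{equation}
For $v=k((i,x),\cdot)$ we have $v_j-\theta\bar v=\ind{j=i}\,k_\X(x,\cdot)/(1+b)$, and so $\langle u,v\rangle_k=u(i,x)$.
Thus $k$ is the reproducing kernel of this inner product.

\subsection{Proof of Theorem~\ref{thm:conf}}\label{app:conf}

Apply Fact~\ref{fact} once in $(\HH^N,\|\cdot\|_k)$, with $v_s=k(z_s,\cdot)$, $\nu=\lambda$, and level $\delta$.
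Apply it also in $\HH$ for each task $j$, with $v_s=\ind{i_s=j}\,k_\X(x_s,\cdot)$, $\nu=1$, and level $\delta/N$.
All $N+1$ conclusions hold with probability at least $1-2\delta$.
The rest of the proof is deterministic on this event.

\paragraph{The identity.}
Fix $t$ and $z=(i,x)$, and let $s$ range over $[t]$. Put
\[
\sigma=\sigma_t(z),\qquad\alpha=(K_t+\lambda I)^{-1}\bm k_t(z),\qquad g=k(z,\cdot)-\sum_s\alpha_sk(z_s,\cdot).
\]
By definition, $\mu_t(z)=\sum_s\alpha_sy_s$, $g(z)=\sigma^2$, and $g(z_s)=\lambda\alpha_s$.
The reproducing property gives
\begin{equation}\label{eq:star}
u(z)=\langle u,g\rangle_k+\frac1\lambda\sum_su(z_s)g(z_s)\qquad\text{for all }u\in\HH^N.\tag{$\star$}
\end{equation}
We take for $u$ first $f$, then $g$, and then $g$ with all components but the $j$-th set to zero:
\begin{align}
f(z)-\mu_t(z)&=\langle f,g\rangle_k-\frac1\lambda\sum_s\xi_sg(z_s),\label{eq:error}\\
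\sigma^2&=\|g\|_k^2+\frac1\lambda\sum_sg(z_s)^2,\label{eq:var}\\
\ind{j=i}\,\sigma^2+b\langle g_j,\bar g\rangle&=(1+b)\|g_j\|^2+\frac1\lambda\sum_{s:\,i_s=j}g(z_s)^2=:a_j^2,\label{eq:local}
\end{align}
with $a_j\ge0$.
We call the two terms of \eqref{eq:error} the bias and the noise.
Finally, let $h_j=f_j-\theta\bar f$.
Since $h_j=(1-\theta)f_j+\theta(f_j-\bar f)$, we have $\|h_j\|\le\rho B$, where $\rho=(1+b\epsilon)/(1+b)$.

\paragraph{The naive width.}
By Fact~\ref{fact} and \eqref{eq:var}, the noise has absolute value at most
\begin{equation}\label{eq:noise}
\sigma\,\lambda^{-1/2}\sqrt{2\big(\gmt_t+\ln(1/\delta)\big)}.
\end{equation}
By \eqref{eq:norm} and \eqref{eq:var}, $|\langle f,g\rangle_k|\le\|f\|_k\,\sigma\le B\sqrt{N(1+b\epsilon^2)}\,\sigma$.
The two bounds add up to $\beta_t^{\mathrm{naive}}\sigma$.

\paragraph{The small-$b$ width.}
Let $S=\sum_ja_j$, and split \eqref{eq:error} by task:
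\[
f(z)-\mu_t(z)=\sum_j\Big((1+b)\langle h_j,g_j\rangle-\frac1\lambda\sum_{s:\,i_s=j}\xi_sg_j(x_s)\Big).
\]
We have $\|g_j\|\le a_j/\sqrt{1+b}$.
Since $\lambda(1+b)\ge1$, we also have $\|g_j\|^2+\sum_{s:\,i_s=j}g_j(x_s)^2\le\lambda a_j^2$.
Using Fact~\ref{fact} for each task, we get
\[
|f(z)-\mu_t(z)|\le\Big(\sqrt{1+b}\,\rho B+\lambda^{-1/2}\sqrt{2\big(\gst_t+\ln(N/\delta)\big)}\Big)S=\frac{\beta_t^{\mathrm{small}}}{\sqrt{1+bN}}\,S.
\]
It remains to compare $S$ with $\sigma$.
Put $m=\theta S/N$.
The bounds on the norms $\|g_j\|$ give $b\langle g_j,\bar g\rangle\le ma_j$.
So \eqref{eq:local} yields $a_j\le m$ for $j\ne i$, and hence $a_i\ge S-(N-1)m=(1-\theta)S+m$.
Now \eqref{eq:local} for $j=i$ gives
\[
\sigma^2\ge a_i(a_i-m)\ge\big((1-\theta)S+m\big)(1-\theta)S=\frac{N+b}{N(1+b)^2}\,S^2\ge\frac{S^2}{1+bN},
\]
because $(N+b)(1+bN)-N(1+b)^2=b(N-1)^2$.
This proves the bound $\beta_t^{\mathrm{small}}\sigma$.
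Omitting the last inequality proves Remark~\ref{rem:small}.

\paragraph{The large-$b$ width.}
Write $f$ as the sum of three tuples: $(\theta\bar f,\dots,\theta\bar f)$, the part of $h$ on task $i$, and the part of $h$ on the other tasks.
The third vanishes at $z$, so applying \eqref{eq:star} to it gives
\begin{equation}\label{eq:bias}
\langle f,g\rangle_k=\theta N\langle\bar f,\bar g\rangle+(1+b)\langle h_i,\,g_i-\theta\bar g\rangle-\frac1\lambda\sum_{s:\,i_s\ne i}h(z_s)g(z_s).
\end{equation}
For $j\ne i$, \eqref{eq:local} implies $(1+b)\|g_j\|^2\le b\|g_j\|\|\bar g\|$, and so $\|g_j\|\le\theta\|\bar g\|$.
As $\kappa\le1$, each term of the last sum is at most $\rho B\theta\|\bar g\|$ in absolute value.
Therefore
\begin{align*}
|\langle f,g\rangle_k|&\le B\Big((1+b)\rho\,\|g_i-\theta\bar g\|+\theta\big(N+\rho t/\lambda\big)\|\bar g\|\Big)\\
&\le B\sqrt{(1+b)\rho^2+\frac\theta N\big(N+\rho t/\lambda\big)^2}\;\|g\|_k
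\ \le\ B\sqrt{(1+b)\rho^2+2\theta N+\frac{2\theta\rho^2t^2}{N\lambda^2}}\;\sigma,
\end{align*}
where the middle step is Cauchy--Schwarz with the second form of \eqref{eq:norm}.
Adding \eqref{eq:noise} gives exactly $\beta_t^{\mathrm{large}}\sigma$.\qed

\section{Guarantees for Online Learning}\label{app:B}

\subsection{Proof of Lemma~\ref{lem:ucb}}

This is the usual optimism argument \cite{srinivas,chowdhury,sessa}.
Let $q_t=\sigma_{t-1}^2(z_t)/\lambda$.
Our choice of $\lambda$ gives $k(z,z)\le\lambda$, so $q_t\le1$ and $q_t\le2\ln(1+q_t)$.
Taking a Schur complement shows that $\ln(1+q_t)=2(\gmt_t-\gmt_{t-1})$.
Hence $\sum_{t\le T}q_t\le4\gmt_T$.
By the choice of $x_t$,
\[
\max_xf(i_t,x)\le\mu_{t-1}(z_t)+\beta_{t-1}\sigma_{t-1}(z_t)\le f(z_t)+2\beta_T\sqrt{\lambda q_t}.
\]
Summing over $t$ and applying Cauchy--Schwarz proves the claim.\qed

\subsection{Proof of Proposition~\ref{prop:gain}}

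Let $K=[k_\X(x_s,x_{s'})]_{s,s'\le T}$ and $D=[\ind{i_s=i_{s'}}\,k_\X(x_s,x_{s'})]_{s,s'\le T}$. Then
\begin{equation}\label{eq:mix}
\lambda^{-1}K_T=(1-p)K+pD,\qquad p=\frac N{N+b}.
\end{equation}
If $b=0$, this matrix is $D$, which consists of at most $N$ single-task blocks. The first claim follows.
For the second, let $M=I+(1-p)K$.
Since $I\preceq M\preceq I+K$ and $D\succeq0$, concavity of $\ln|\cdot|$ gives
\[
2\gmt_T=\ln|M+pD|\le\ln|M|+p\operatorname{Tr}(M^{-1}D)\le2\gst_T+p\kappa T,
\]
and $p\le N/b$.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Write $\gamma=\gst_T$ and $G=\gamma+\ln(1/\delta)\ge\ln2$.
The three widths are nondecreasing in $t$, so Lemma~\ref{lem:ucb} applies on the event of Theorem~\ref{thm:conf}.

\paragraph{The case $b=0$.}
Here $\lambda=1$, $\beta_T^{\mathrm{small}}=B+\sqrt{2(\gamma+\ln(N/\delta))}$, and $\gmt_T\le N\gamma$.
Lemma~\ref{lem:ucb} gives $\Rmt(T)\lesssim U_1$.

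\paragraph{The cases $b>0$.}
Let $v=\sqrt{NT/b}$.
Let $w=\epsilon T$ if $b=b_2$, and $w=v$ if $b=b_3$.
In both cases,
\[
v\le w,\qquad\gmt_T\le\gamma+v^2,\qquad U_\ell=\Rst_\delta+Bw\sqrt T\,(\sqrt G+v).
\]
Note also that $1\le N\lambda\le1+N/b$.
For $b=b_3$ we use the naive width, for which
\[
\lambda N(1+b\epsilon^2)\le2(1+N\epsilon^2)\le2+2w^2 .
\]
For $b=b_2$ we use the large-$b$ width.
Here $\lambda(1+b)=1+\epsilon^{-2}$, $\rho\le\epsilon+1/b\le3\epsilon$, and $N\lambda\le5$, so
\[
\lambda\Big((1+b)\rho^2+2\theta N+\frac{2\theta\rho^2T^2}{N\lambda^2}\Big)\le45+10+18w^2 .
\]
Since $v\le Bw$, both cases give $\sqrt\lambda\,\beta_T^{\mathrm{new}}\lesssim B+\sqrt G+Bw$.
By Lemma~\ref{lem:ucb},
\[
\Rmt(T)\lesssim\sqrt T\,\big(B+\sqrt G+Bw\big)(\sqrt\gamma+v)
=\Rst_\delta+\sqrt T\Big((B+\sqrt G)v+Bw(\sqrt\gamma+v)\Big)\lesssim U_\ell,
\]
where the last step uses $B+\sqrt G\lesssim B\sqrt G$ and $v\le w$.\qed

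\section{Additional Results}\label{app:C}

\subsection{Proof of Remark~\ref{rem:large}}

The last term of \eqref{eq:bias} is also at most $\rho B\sqrt{t/\lambda}\,\big(\lambda^{-1}\sum_sg(z_s)^2\big)^{1/2}$ in absolute value.
Cauchy--Schwarz over the three terms of \eqref{eq:bias}, with \eqref{eq:norm} and \eqref{eq:var}, then gives
\[
|\langle f,g\rangle_k|\le B\sigma\sqrt{(1+b)\rho^2+\theta N+\rho^2t/\lambda}.
\]
For $b=b_2$ and $t=T$, the radicand multiplied by $\lambda$ is at most $50+9\epsilon^2T$.
So the argument of Appendix~\ref{app:regret} applies with $w=v=\epsilon\sqrt T$.\qed

\subsection{Proof of Proposition~\ref{prop:rule}}

\paragraph{The bounds that hold.}
In each case, Theorem~\ref{thm:regret} gives the bound attached to the selected $b$.
For the others, keep the notation of Appendix~\ref{app:regret} and note that $\gamma\ge\frac12\ln(1+\kappa)\ge\kappa/4$.

In case (i), $U_2\le U_3$, with equality at $T=N$, where the rule may allow both $b_2$ and $b_3$.
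Moreover, any algorithm has $\Rmt(T)\le2B\sqrt\kappa\,T\le4B\sqrt{NT\gamma}\le4U_1$.

In case (ii), $N\epsilon^2\le1$ and $\epsilon^2NT\le\sqrt N$.
Proposition~\ref{prop:gain} gives $\gmt_T\le3\sqrt N\gamma$, and so $\sqrt\lambda\,\beta_T^{\mathrm{naive}}\lesssim B+N^{1/4}\sqrt G$.
Lemma~\ref{lem:ucb} then gives $\Rmt(T)\lesssim\sqrt N\,\Rst_\delta\le U_1$.

\paragraph{Failure in case (ii).}
Take $N$ large and even, $T=N+1$, $\epsilon=\epsilon_0$, $B=1$, zero noise, and $i_t=t$ for $t\le N$.
Let $\X=\{\frac12,1\}$, $k_\X(x,x')=xx'$, and $f_j(x)=-(\frac14+(-1)^j\epsilon)x$.
Then $\gamma=O(\ln N)$ and $U_2=O(N^{3/4}\sqrt{\ln N})$.
Also, $b=\sqrt N\,T$, so $p\sim N^{-1/2}$ in \eqref{eq:mix}.

Fix $N/2\le t<N$, and let $z=(t+1,1)$, $\bm x=(x_s)_{s\le t}$, and $\Lambda=I+p\operatorname{diag}(x_s^2)$.
By \eqref{eq:mix}, the weights $\alpha$ at $z$ solve $\Lambda\alpha=(1-p)(1-\bm x^\top\alpha)\bm x$.
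Hence $\bm x^\top\alpha=q/(1+q)<1$, where $q=(1-p)\bm x^\top\Lambda^{-1}\bm x$, and all $\alpha_s\ge0$.
It follows that
\[
\mu_t(z)\ge-\tfrac14-\epsilon,\qquad\sigma_t^2(z)/\lambda=1-(1-p)\bm x^\top\alpha\ge p.
\]
Next, $2\gmt_t\ge\ln|\Lambda|\ge t\ln(1+p/4)$ and $\lambda(\beta_t^{\mathrm{small}})^2\ge N$.
Thus $\lambda(\beta_t^{\mathrm{new}})^2\ge t\ln(1+p/4)$, and
\[
\big(\beta_t^{\mathrm{new}}\sigma_t(z)\big)^2\ge pt\ln(1+p/4)\ge\tfrac18-o(1).
\]
For large $N$, the upper confidence bound at $z$ is therefore positive.
It is proportional to $x$, so the learner plays $x_{t+1}=1$ and loses at least $1/10$.
Hence $\Rmt(T)\ge N/20$, and $U_2$ fails.

\paragraph{Failure in case (iii).}
Take $d$ large and even, $N=d^4$, $T=N(d-1)$, $\epsilon=2\epsilon_0$, and $B=1$.
Announce each task $d-1$ times.
Let $\X=[d]$, and let $k_\X$ be diagonal, with $k_\X(x,x)=1$ for $x<d$ and $k_\X(d,d)=\frac14$.
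Let $f_j(x)=\frac12(\frac34+(-1)^j\epsilon)\,\ind{x=d}$, which has norm $\frac34+(-1)^j\epsilon$.

The rule selects $b=0$, so the tasks share no data.
At each visit to a task, some action $x<d$ is still untried on that task and has upper confidence bound $\beta^{\mathrm{new}}_{t-1}$.
While untried, action $d$ has only half that value.
So $d$ is never played, and $\Rmt(T)\ge T/4=\Omega(d^5)$.
On the other hand, $\gamma\le\frac d2\ln(1+T)$ and $\epsilon=O(d^{-7/2})$, so $U_2$ and $U_3$ are both $O(d^{9/2}\sqrt{\ln d})$.
Both bounds therefore fail.\qed

\end{document}
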